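\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{Short Proofs for Strategyproof Pathways\\ Between Impassable Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the model of Chan, Lin, and Wang, in which a pathway is built across an obstacle on a line segment and crossing it costs a fraction $k\in[0,1)$ of its length. We give shorter, self-contained proofs of their two principal results. The first is that, for $n\ge2$ agents and in the worst case over obstacle positions, the best maximum-cost approximation ratio of a deterministic strategyproof mechanism is $\frac{2}{1+k}$, and a group-strategyproof mechanism attains it. The second is that their power-proportional mechanism is strategyproof in expectation and has a constant social-cost ratio. Both proofs are organized around one number, the cost of traveling from one end of the segment to the other through the pathway. The second proof also gives a stronger result: the ratio is at most $3$ for every $k\in[0,1)$. This was known for $k=0$, whereas the earlier bound for $k>0$ lies in $(3,5]$.
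\end{abstract}

\section{Introduction}

A river or a protected area can split a road into two regions, each served by its own facility. A pathway across the obstacle lets some residents reach the opposite facility more cheaply than their own. Where it should be built depends on the residents' locations, which they may misreport. The planner therefore needs a rule that rewards honest reports and keeps travel costs close to optimal.

\paragraph*{Existing Guarantees for Connecting the Regions}
Chan, Lin, and Wang~\cite{CLW} formalize this problem for pathways whose cost is $k\in[0,1)$ times their length. For maximum cost, they determine the optimal deterministic ratio $\frac{2}{1+k}$, attained by their \textsc{CriticalExtreme} mechanism. For social cost, they show that their randomized \textsc{PowerProportional} mechanism has ratio at most $1+C(k)\le5$ when $0<k<1$, where
\begin{equation}\label{eq:C}
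C(k)=(1+k)\left(\frac{4}{1-k}\right)^{\frac{1-k}{1+k}}.
\end{equation}
A separate argument gives ratio $3$ when $k=0$. They leave open whether the analysis for positive $k$ can be sharpened.

\subsection{Our Contributions}

We reprove both results in full (Theorems 4, 5 and 9--11 of \cite{CLW}), for the same mechanisms and without using any lemma of that paper. We describe a pathway by its \emph{span} $H$, the cost of traveling through it from one facility to the other. An agent at distance $t$ from its own facility always pays at least $\min\{t,H-t\}$. Our proofs work with this bound and its equality cases. Throughout, $0\le k<1$.

\begin{itemize}
\item Under \textsc{CriticalExtreme}, every agent in both regions pays exactly $\min\{t,H-t\}$. Group strategyproofness reduces to showing that a profitable coalition cannot lower $H$, and the ratio $\frac{2}{1+k}$ follows by comparing two spans (Theorem~\ref{thm:upper}). This removes the case analysis over the mechanism's branches before and after a deviation, and it needs no description of optimal pathways.

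\item The matching lower bound, for $n\ge2$ and a suitably placed obstacle, follows from one strategyproofness inequality and one explicit parameter (Theorem~\ref{thm:lower}). We do not need to show first that all agents take the pathway.

\item A single tangent-line bound on the weights shows that \textsc{PowerProportional} is strategyproof in expectation and is a $3$-approximation for social cost (Theorems~\ref{thm:sp} and~\ref{thm:three}). This one argument replaces the two analyses for $k=0$ and $k>0$, and it removes the calculus optimization that produces $C(k)$. Since $C(k)>2$, the guarantee improves for every $0<k<1$.
\end{itemize}

We do not revisit the remaining results of \cite{CLW}, which include its deterministic social-cost bounds, its randomized lower bounds, and its results on the real line.

\subsection{Related Work}

\paragraph*{Mechanisms for Facilities and Pathways.}
Approximate mechanism design without money was initiated by Procaccia and Tennenholtz~\cite{PT}. Our lower bound uses their device of moving an agent to the point chosen by the mechanism. Proportional sampling was analyzed by Lu et al.~\cite{LSWZ} for two facilities, and by Chan and Wang~\cite{CW} for a free shortcut to a fixed facility. Qin, Fang, and Liu~\cite{QFL} add a facility next to an existing one. Their rule places it at the larger of the farthest agent's distance and twice the farthest distance on the opposite side, which is the expression \eqref{eq:max} below at $k=0$. Other models of connecting two regions are studied in \cite{CLQW,QWLFL}.

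\paragraph*{Ideas Taken from the Original Proofs.}
The closest work is \cite{CLW}, and the only proofs of these results that we know are the ones given there. Both mechanisms, the two-profile form of the lower bound, the example showing tightness at $k=0$, and the plan of summing an inequality over pairs of agents come from that paper. The span appears there as an auxiliary quantity in the lower bound and, for one region at a time, in the incentive analysis of \textsc{CriticalExtreme}. Concavity of the power weights is also used there. The first two cases of our Theorem~\ref{thm:three} adapt estimates from that paper, and the third extends its pairwise lemma for $k=0$. What we add is the use of the span for both regions at once, and the observation that the tangent-line bound carries the pairwise inequality to every $k$ with no loss.

\section{Preliminaries}

\paragraph{Models.}
An obstacle $o\in(0,1)$ splits $[0,1]$ into the left region $[0,o)$, with a facility at $0$, and the right region $(o,1]$, with a facility at $1$. There are $n\ge1$ agents. The region of agent $i$ is public, and its location $x_i$ within that region is private. A pathway is a pair $(a,b)$ with $0\le a<o<b\le1$. Given $k\in[0,1)$, an agent at $x$ pays
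\[
\begin{cases}
\min\{x,\ |x-a|+k(b-a)+1-b\},&x<o,\\
\min\{1-x,\ |x-b|+k(b-a)+a\},&x>o.
\end{cases}
\]
The \emph{maximum cost} and the \emph{social cost} of a pathway are the maximum and the sum of these costs.

\paragraph{Strategyproof Mechanisms.}
A deterministic mechanism assigns a pathway to each profile of reports, where each agent reports a point of its own region. It is \emph{strategyproof} (SP) if no agent can lower its cost by misreporting. It is \emph{group strategyproof} (GSP) if no nonempty coalition has a joint misreport that strictly lowers the cost of all its members. It is a \emph{$\rho$-approximation} if its objective value is at most $\rho$ times the optimum for every obstacle position and every profile. For randomized mechanisms, we use expected costs and expected objective values in these definitions.

\paragraph{A Basic Lemma.}
The \emph{depth} of a point is its distance to the facility of its region. A pathway has one \emph{entrance} in each region, at depths $s_1=a$ and $s_2=1-b$. Put $\varphi(t)=k+(1-k)t$. The \emph{span} of the pathway is
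\[
H=a+k(b-a)+(1-b)=\varphi(s_1+s_2).
\]
Since $s_1+s_2<1$, we have $s_1+s_2\le H<1$ and $H\ge\varphi(s_1),\varphi(s_2)$. In either region, if the entrance has depth $s$, then an agent at depth $t$ pays
\[
c=\min\{t,\ |t-s|+H-s\}.
\]
We call $t-c$ the agent's \emph{saving}, and we say that the agent \emph{saves} if $c<t$.

\begin{lemma}\label{lem:basic}
The following hold for every pathway.
\begin{enumerate}
\item[(a)] $c\ge\min\{t,H-t\}$, with equality if $t\le s$.
\item[(b)] Nobody saves in a region where $2s\le H$, and at least one region has this property.
\item[(c)] If the agent saves, then $c\ge|t-s|+k(1-s)$. In all cases, $c\ge\min\{t,\varphi(t)-t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $|t-s|\ge s-t$. Part (b) follows from $|t-s|\ge t-s$ and $s_1+s_2\le H$. For (c), use $H-s\ge\varphi(s)-s=k(1-s)$, and then $|t-s|+k(1-s)\ge k(1-t)=\varphi(t)-t$.
\end{proof}

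We write $\theta=\frac{1-k}{1+k}\in(0,1]$, so that $1+\theta=\frac{2}{1+k}$.

\section{Deterministic Strategyproof Mechanisms}

In each region, take the largest reported depth, or $0$ if the region is empty. Denote the two values by $R\ge T$, and call the corresponding regions \emph{deep} and \emph{shallow}. In a tie, the right region is deep. In these terms, the mechanism of \cite{CLW} reads as follows.

\begin{mechanism}[\textsc{CriticalExtreme}]\label{mec:ce}
Place the entrance of the deep region at depth $R$, and the entrance of the shallow region at depth $u=\max\bigl\{0,\frac{2T-\varphi(R)}{1-k}\bigr\}$.
\end{mechanism}

Since $\varphi(R)+(1-k)T=\varphi(R+T)\ge R+T\ge2T$, we have $u\le T$, so the output is feasible. Its span is
\begin{equation}\label{eq:max}
H=\varphi(R)+(1-k)u=\max\{\varphi(R),\,2T\}.
\end{equation}
As $2u\le2T\le H$, Lemma~\ref{lem:basic}(b) shows that nobody in the shallow region saves, whatever its true depth. No reported depth exceeds $R$ in the deep region or $T\le H/2$ in the shallow one. Together with Lemma~\ref{lem:basic}(a), this shows that under truthful reports
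\begin{equation}\label{eq:tent}
\text{every agent at depth $t$ pays }\min\{t,H-t\}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every $0\le k<1$, Mechanism~\ref{mec:ce} is GSP and is a $\frac{2}{1+k}$-approximation for maximum cost.
\end{theorem}

\begin{proof}
\emph{Incentives.} Suppose that all members of a coalition gain from a misreport, and use primes for the values after it. By \eqref{eq:tent} and Lemma~\ref{lem:basic}(a), a gain requires $H'<H$. Nobody saves in the region that is shallow after the misreport, so that region contains no member and its reports are truthful. Hence $2T\le2T'\le H'<H$, which forces $H=\varphi(R)$. By \eqref{eq:tent} and Lemma~\ref{lem:basic}(c), an agent at depth $R$ then already pays the least it can under any pathway, so it is not a member either. Thus $R'\ge R$ and $H'\ge\varphi(R)=H$, a contradiction.

\emph{Approximation.} Compare with any pathway, of span $H^*$ and maximum cost $M$. By Lemma~\ref{lem:basic}(b), it leaves one region without savings, so $T\le M$. By \eqref{eq:tent}, the mechanism's maximum cost is at most $\min\{R,H/2\}$, so we are done if $H=2T$ or $R\le M$. Otherwise, $H=\varphi(R)$ and an agent at depth $R$ saves under the comparison pathway. Let $s$ be the depth of that pathway's entrance in this agent's region. Lemma~\ref{lem:basic}(c) gives $M\ge R-s+k(1-s)\ge(1+k)(R-s)$, and therefore
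\[
H-H^*\le\varphi(R)-\varphi(s)=(1-k)(R-s)\le\theta M.
\]
By \eqref{eq:tent} and Lemma~\ref{lem:basic}(a), an agent at depth $t$ pays at most $\min\{t,H^*-t\}+\theta M\le(1+\theta)M$.
\end{proof}

We now show that this ratio is optimal.

\begin{theorem}\label{thm:lower}
For every $0\le k<1$ and $n\ge2$, no deterministic SP mechanism has a maximum-cost approximation ratio below $\frac{2}{1+k}$ for all obstacle positions.
\end{theorem}

\begin{proof}
Suppose that an SP mechanism has ratio $\frac{2\lambda}{1+k}$ with $0<\lambda<1$. Put $\eta=(1-\lambda)^2/4$ and fix $o\in(1-\eta,1)$. For $y\in[\eta,\frac12]$, consider the profile with agent $1$ at $1-y$ and all others at $1-\eta$. The pathway $(1-\frac{y+\eta}{2},1)$ costs each agent at most $\frac{y-\eta}{2}+k\frac{y+\eta}{2}\le\frac{1+k}{2}y$. Hence the mechanism's output $(a,b)$ costs each agent at most $\lambda y$. A left agent at $x\ge\frac12$ pays at least $|x-a|$ on either route. Applying this to agents $1$ and $2$ gives
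\begin{equation}\label{eq:window}
(1-\lambda)y\le1-a\le\lambda y+\eta.
\end{equation}

Let $(a,b)$ be the output for $y=\frac12$, with span $H$. By \eqref{eq:window}, $\eta<\frac{1-\lambda}{2}\le1-a<\frac12$. We may therefore move agent $1$ to $a$, which gives the profile for $y=1-a$. Let $(a',b')$ be its output, with span $H'$. By reporting $\frac12$, agent $1$ would pay $H-a$, which is less than $a$ because $H<1<2a$. By reporting truthfully, it pays at least $\min\{a,H'-a\}$. Strategyproofness thus forces $H'\le H$, that is, $a'-a\le b'-b$, and $b'-b<\eta$. However, \eqref{eq:window} for $y=1-a$ gives
\[
a'-a\ge(1-\lambda)(1-a)-\eta\ge\tfrac12(1-\lambda)^2-\eta=\eta,
\]
a contradiction.
\end{proof}

\section{Randomized Strategyproof Mechanisms}

For a depth $t$, define
\[
q(t)=\max\{2t-\varphi(t),0\}=\max\{(1+k)t-k,0\},\qquad w(t)=q(t)^\theta.
\]
By Lemma~\ref{lem:basic}(c), no pathway saves an agent at depth $t$ more than $q(t)$. The \emph{pathway of a report} at depth $t$ has its entrance at that report, and its other entrance at the opposite facility. Its span is $\varphi(t)$, so it saves an agent at the reported point exactly $q(t)$. The mechanism of \cite{CLW} samples one of these pathways.

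\begin{mechanism}[\textsc{PowerProportional}]\label{mec:pp}
Given reported depths $t_1,\ldots,t_n$, build the pathway of report $j$ with probability proportional to $w(t_j)$. If all weights are zero, build $(0,1)$.
\end{mechanism}

We use only two properties of the weights. They are nondecreasing in the depth, and whenever $q(t),q(t')>0$,
\begin{equation}\label{eq:tangent}
\frac{w(t')}{w(t)}\le1+\frac{\varphi(t')-\varphi(t)}{q(t)}.
\end{equation}
This is Bernoulli's inequality $z^\theta\le1+\theta(z-1)$ at $z=q(t')/q(t)$, because $\theta(q(t')-q(t))=(1-k)(t'-t)$.

\begin{theorem}\label{thm:sp}
For every $0\le k<1$, Mechanism~\ref{mec:pp} is SP in expectation.
\end{theorem}

\begin{proof}
Fix an agent at depth $t$ and the other reports, and write $q=q(t)$ and $w=w(t)$. We may assume $q>0$, since otherwise the agent never saves. Let $V\in[0,q]$ be its expected saving when truthful. Suppose it reports depth $t'$, with weight $w'$ and a pathway that saves it $g\le q$. If all weights are then zero, it saves nothing by Lemma~\ref{lem:basic}(b). Otherwise, consider the sum over all reports of weight times (the agent's saving minus $V$). This sum is zero under truthful reporting, and only the agent's own term changes. So it suffices to prove
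\[
w'(g-V)\le w(q-V).
\]
This is clear if $w'\le w$ or $g=0$. In the remaining case $t'>t$, and Lemma~\ref{lem:basic}(a) gives $g=q-\delta>0$ with $\delta=\varphi(t')-\varphi(t)$. By \eqref{eq:tangent}, $w'g\le w(1+\delta/q)(q-\delta)\le wq$. Subtracting $w'V\ge wV$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
For every $0\le k<1$, Mechanism~\ref{mec:pp} is a $3$-approximation for social cost. For $k=0$, the factor $3$ is tight for this mechanism as $n\to\infty$.
\end{theorem}

\begin{proof}
Write $q_i=q(t_i)$, $w_i=w(t_i)$, $H_i=\varphi(t_i)$, and $W=\sum_iw_i$. If $W=0$, nobody can save and every pathway is optimal, so assume $W>0$. Fix any comparison pathway, with span $H^*$ and costs $c_i^*$. Let $c_{ij}$ be the cost of agent $i$ under the pathway of report $j$. We claim that
\begin{equation}\label{eq:pair}
w_j(c_{ij}-c_i^*)\le2w_ic_j^*\qquad\text{for all }i,j.
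\end{equation}
Summing over $i,j$ and dividing by $W$ then bounds the expected social cost by $3\sum_ic_i^*$.

Put $e=c_{ij}-c_i^*$. We may assume $e>0$ and $w_j>0$. Then $0<e\le t_i-c_i^*\le q_i$, so agent $i$ saves under the comparison pathway and $w_i>0$. We must show that $e\,w_j/w_i\le2c_j^*$.

\textbf{Case 1: $c_j^*=t_j$.} Since $e\le q_i\le t_i\le H_i$ and $q_j>0$, inequality \eqref{eq:tangent} gives
\[
e\,w_j/w_i\le q_i+H_j-H_i\le H_j<2t_j=2c_j^*.
\]

In the other cases both agents save, so by Lemma~\ref{lem:basic}(b) they share a region. Let $s$ be the depth of the comparison pathway's entrance there. By Lemma~\ref{lem:basic}(c), $c_j^*\ge|t_j-s|$.

\textbf{Case 2: $c_j^*<t_j\le t_i$.} Here $w_j\le w_i$. Moreover, $c_{ij}\le|t_i-t_j|+k(1-t_j)$ and $c_i^*\ge|t_i-s|+k(1-s)$, so $e\le(1+k)|t_j-s|\le2c_j^*$.

\textbf{Case 3: $c_j^*<t_j$ and $t_i<t_j$.} We have $H_j-H^*\le\varphi(t_j)-\varphi(s)\le|t_j-s|\le c_j^*$, and Lemma~\ref{lem:basic}(a) gives $c_i^*\ge H^*-t_i$. Hence
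\[
H_j\le t_i+c_i^*+c_j^*.
\]
We use this bound twice. Combined with $c_{ij}\le H_j-t_i$, it gives $e\le c_j^*$. Combined with $c_i^*\le t_i-e$ and $2t_i=H_i+q_i$, it gives $H_j-H_i\le q_i+c_j^*-e$. By \eqref{eq:tangent} and $e\le q_i$,
\[
e\,\frac{w_j}{w_i}\le2e+\frac{e}{q_i}(c_j^*-e)\le e+c_j^*\le2c_j^*.
\]
This proves \eqref{eq:pair}.

For tightness at $k=0$, put $m$ agents at $x$ and one at $2x$, where $0<2x<o$. The pathways $(x,1)$ and $(2x,1)$ have social costs $x$ and $mx$, and they are drawn with probabilities $\frac{m}{m+2}$ and $\frac{2}{m+2}$. The ratio is at least $\frac{3m}{m+2}$, which tends to $3$.
\end{proof}

To compare Theorem~\ref{thm:three} with the earlier guarantee, rewrite \eqref{eq:C} as $C(k)=\frac{2}{1+\theta}(2+2/\theta)^\theta$. We have $(2+2/\theta)^\theta>\exp(\theta)>1+\theta$. Bernoulli's inequality also gives $2^\theta(1+1/\theta)^\theta\le2(1+\theta)$. Thus $3<1+C(k)\le5$, and Theorem~\ref{thm:three} implies the bound of \cite{CLW} for every $0<k<1$.

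\section{Conclusion}

Describing a pathway by its span gives short proofs of the tight deterministic maximum-cost ratio and of the constant randomized social-cost ratio in the obstacle model. It also lowers the guarantee of \textsc{PowerProportional} to $3$ for all $0\le k<1$. We have shown this factor to be tight for the mechanism only at $k=0$. Its exact ratio for positive $k$, and the best ratio achievable by any randomized SP mechanism, remain open.

\end{document}
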